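# How Far a One-Cut Matrix Model Can Be Extended with Unitary Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rows and columns can be added to the $N\times N$ matrix model $e^{-N\operatorname{tr}V(X)}$ while keeping unitary invariance. For every polynomial $V$ with a regular one-cut level density $\mu$ we find a sharp threshold. As $N\to\infty$, the total variation distance from the model to the nearest corner of an invariant ensemble of size $tN$ tends to $0$ for $t<t_*$ and to $1$ for $t>t_*$. Here $t_*$ is the supremum of the orders of the free convolution roots of $\mu$; it equals $4/3$ for $V=x^4$. Exact extension is more restrictive. For $N\ge2$, no polynomial $V$ other than a quadratic allows it to every size, and $V=x^4$ allows at most three more rows.

---

The Hermitian one-matrix models
$$P_N(X)\propto e^{-N\operatorname{tr}V(X)}\tag{1}$$
are the standard non-Gaussian ensembles with unitary symmetry. They count planar diagrams, describe two-dimensional gravity, and provide a testing ground for the universality of level correlations [1]. They are usually studied as $N\to\infty$, although each $N$ defines a separate ensemble. The Gaussian ensemble has more structure. It is the upper left block, or *corner*, of an invariant ensemble of any larger size, so that a small system is literally part of a large one.

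Muttalib and Klauder [2] took this property as their guide in generalizing the Gaussian ensemble. They observed that the weight $\exp[-(\operatorname{tr}X^2)^2]$ does not pass to infinitely many variables. They showed, as in Schoenberg's theorem [3], that the functions of $\operatorname{tr}X^2$ which do are mixtures of Gaussians. More generally, every infinite invariant ensemble is a mixture of explicitly known ergodic ones [4], and several classical weights are known to arise this way [5]. This classification does not readily decide whether a given ensemble extends, or how far it extends when an infinite extension fails. The forward operation of deleting rows is the renormalization step of Brézin and Zinn-Justin [6]. The density [7], fluctuations [8], local correlations [9] and exact joint law [10] of a corner are all known. We know of no earlier solution of the inverse problem for a general polynomial potential.

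Throughout, $V$ is a real polynomial of positive even degree with positive leading coefficient. We call it *regular one-cut* if, after an affine change of variable, the limiting density of (1) is $d\mu=(2\pi)^{-1}h(x)\sqrt{4-x^2}\,dx$ with $h$ a polynomial positive on $[-2,2]$, and $V(x)-2\int\log|x-y|\,d\mu(y)$ is minimal only on $[-2,2]$. Let $d_N(M)\in[0,1]$ be the infimum of the total variation distance between $P_N$ and the law of the $N\times N$ corner of a unitarily invariant $M\times M$ Hermitian ensemble. The larger ensemble is otherwise unrestricted.

Write $G_\rho(x)=\int(x-y)^{-1}d\rho(y)$. A compactly supported probability measure $\nu$ is a *root of order* $t\ge1$ of $\mu$ if, for large $x$,
$$G_\mu(x)=t\,G_\nu(\omega(x)),\qquad \omega(x)=x+\frac{t-1}{G_\mu(x)}.\tag{2}$$
Equivalently, the free convolution power $\nu^{\boxplus t}$ is $\mu$ dilated by $t$. This is the relation between the densities of a large invariant matrix and of its corner when $M/N\to t$ [7]. The orders of the roots of $\mu$ form an interval, whose supremum we call $t_*$; see [11] for its role in free probability.

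**Theorem 1.** *Let $V$ be a regular one-cut polynomial and $M=M(N)\ge N$. Then $1<t_*\le\infty$, and*
$$\lim_{N\to\infty}d_N(M)=\begin{cases}0&\text{if }\limsup M/N<t_*,\\ 1&\text{if }\liminf M/N>t_*.\end{cases}\tag{3}$$

Thus a condition on the density alone decides whether the entire joint law can be reproduced. The threshold is computable. The function $g(v)=G_\mu(v+1/v)$, $|v|>1$, is a polynomial in $1/v$, because $g(v)+g(1/v)=V'(v+1/v)$. Put
$$Z_{t,s}(v)=v+\frac1v+\frac{t-1}{g(v)}-s\,g(v).\tag{4}$$
We will see that a root of order $t$ exists exactly when the inverse of $Z_{t,0}$ near $\infty$ continues analytically to the upper half-plane $\mathbb H$. For the even quartic potentials this gives
$$V=\frac{1-3\kappa}{2}x^2+\frac\kappa4x^4,\quad 0<\kappa<1:\qquad t_*-1=\frac{(1-\kappa)^2}{4\kappa}.\tag{5}$$

Exact extension behaves differently.

**Theorem 2.** *Let $N\ge2$ and let $V$ be a polynomial. If $P_N$ is exactly a corner of invariant ensembles of all larger sizes, then $V$ is quadratic. If $V$ is as in (5) and $P_N$ is exactly a corner of an invariant ensemble of size $N+k$, then*
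$$k\le\Big[\frac{(1-3\kappa)^2}{4\kappa}+o(1)\Big]N\quad(\kappa<\tfrac13),\qquad k\le3\quad(\kappa\ge\tfrac13).\tag{6}$$

The first line of (3) is the main point, and two things stand in its way. Taking a corner creates fluctuations, which might exceed those of (1). Moreover, total variation is sensitive to all microscopic correlations. We show that the fluctuations always fit, because a certain map is univalent. We then split a small Gaussian summand off (1), and show that this summand erases the microscopic differences. The reverse heat flow idea comes from [12], its Burgers description from [13], and the change of variables from [14]. The coupling and maximum principle are adapted from [15]. The link between univalence and positive kernels goes back to FitzGerald [16].

We need some notation. Positive constants $c,C$ are independent of $N$. For a spectrum $\lambda$ and a reference measure $\rho$ put
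$$\xi=\sum_j\delta_{\lambda_j}-N\rho,\qquad \ell(w)=\int\log(w-y)\,d\xi(y).$$
We call $\ell$ the *field* of $\lambda$, using the branch with $\ell(\infty)=0$. The spectrum is *close to* $\rho$ if each $\lambda_j$ lies within $N^{-c}$ of the $j/N$ quantile of $\rho$. For two coordinates $f,e$ with simple poles at infinity, evaluated at two points, set
$$\Gamma(f,e)=\log\frac{f_1-f_2}{e_1-e_2}+\text{const},$$
normalized to vanish at infinity. Covariances are bilinear. We use the following known results.

(A) Under (1), with $V$ regular one-cut, the spectrum is close to $\mu$ with probability tending to one. It leaves a fixed neighborhood of $[-2,2]$ with probability at most $e^{-cN}$ for large $N$ [17]. Its field converges to a centered Gaussian field with covariance $\Gamma(v,x)$, where $x=v+1/v$. For a sufficiently small interval $J$ containing $[-2,2]$ in its interior,
$$\mathbb E\big[e^{\theta\int f\,d\xi};\ \text{all }\lambda_j\in J\big]\le Ce^{C\theta^2}$$
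whenever $\|f\|_{C^6(J)}\le1$ and $|\theta|\le N^{1/4}$ [18].

(B) Let $H_r$ be Hermitian Brownian motion with $\mathbb E|(H_r)_{ij}|^2=r/N$. Let $Y$ be bounded and deterministic, and let $\rho_r$ be the free convolution of its empirical measure with the semicircle of variance $r$. Put $\eta=(\log N)^{-4}$. With probability tending to one, for all $r\le1$, the spectrum of $Y+H_r$ lies within $N^{-1/5}$ of $\operatorname{supp}\rho_r$, and its empirical Cauchy transform is within $N^{-4/5}$ of $G_{\rho_r}$ on $\operatorname{Im}x\ge\eta$. This follows from [19], Gaussian concentration and a net. Also $G_{\rho_r}(w+rG_{\rho_0}(w))=G_{\rho_0}(w)$ whenever both arguments lie in $\mathbb H$ [20].

(C) Let $Y$ be the corner of $U\operatorname{diag}(a)U^*$, where $U$ is Haar distributed, $M/N\to t>1$, and the $a_j$ are bounded with a limiting distribution. Let $\hat\mu$ be obtained from their empirical measure by (2) with order $M/N$. Then [21]
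$$\Big|\mathbb E\operatorname{tr}f(Y)-N\int f\,d\hat\mu\Big|\le CN^{-1}(\log N)^2\|f\|_{C^6}.$$
The variable $\operatorname{tr}f(Y)$ is sub-Gaussian about its mean, with width $O(\|f'\|_\infty)$ [22]. Centered polynomial statistics are asymptotically jointly Gaussian. The second-order $R$-transform formula gives the limiting covariance of the field as $\Gamma(\omega(w),w)$ [8]. Finally, $\omega$ maps $\mathbb H$ conformally onto the part of $\mathbb H$ where its inverse $z-(t-1)/(tG_\nu(z))$ has positive imaginary part [20].

We start with the geometry of (4). Until the end of the proof of (3), $V$ is regular one-cut.

**Lemma 1.** *Let $t\ge1$ and $s\ge0$. If the inverse $v(z)$ of $Z_{t,s}$ near $\infty$ continues analytically to $\mathbb H$, it maps $\mathbb H$ injectively into $\mathbb H$, and $g(v(z))/t$ is the Cauchy transform of a compactly supported probability measure $\nu_{t,s}$ with bounded density. For $s=0$ the continuation exists if and only if $\mu$ has a root of order $t$. We have $t_*>1$. For $t=1$, and for a dense set of $t\in(1,t_*)$, the continuation exists for all sufficiently small $s$.*

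*Proof of Lemma 1:* Since $Z_{t,s}(v(z))=z$, the continuation is injective and never real. Its range stays away from $0$, because $Z_{t,s}(0)=\infty$ and $v(\infty)=\infty$.

We claim that $\operatorname{Im}g(v(z))<0$. For $|v|>1$ this holds because $g$ is a Cauchy transform. For $|v|\le1$ we have $\operatorname{Im}(v+1/v)\le0$. If also $\operatorname{Im}g\ge0$, then (4) would give $\operatorname{Im}z\le0$. So $g(v(z))/t$ is a bounded Cauchy transform, analytic at infinity. For $s=0$ its measure satisfies (2).

Conversely, let $\nu$ be a root of order $t$. Then $G=tG_\nu(z)$ and $x=z-(t-1)/G$ are analytic in $\mathbb H$. The identity $2v=x+(V'(x)-2G)/h(x)$ continues $v(z)$ meromorphically to $\mathbb H$. There are no poles, since $Z_{t,0}(\infty)=\infty$.

Call $t$ generic if the zeros of $Z_{t,0}'$ are simple and the nonreal ones have nonreal critical values. Since $g'(\pm1)=-h(\pm2)\ne0$, these zeros solve $(1-v^{-2})g^2/g'=t-1$. They are therefore simple for all but finitely many $t$. The derivative of a critical value with respect to $t$ is $1/g(v)$. If a nonreal critical point had a real critical value on an interval of $t$, both $g(v)$ and $v+1/v$ would be real. Then $|v|=1$, contradicting $h>0$. By analyticity in $t$, generic values are dense. The value $t=1$ is generic.

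Take a generic $t$ with a root, and let $K$ be the closure of $v(\mathbb H)$ at $s=0$. A critical point in $K$ has a real critical value, so it is real and simple. Hence, for small $s$, all critical points of $Z_{t,s}$ in a fixed neighborhood of $K$ are real. For $z\in\mathbb H$, follow the solution of $Z_{t,s}(v)=z$ from $s=0$. It remains in that neighborhood, uniformly in $z$, because $Z_{t,s}\to Z_{t,0}$ there uniformly in the spherical metric. It remains simple because $z$ is not real. It is thus analytic in $z$. The same argument, with $t-1$ as the small parameter, gives $t_*>1$. ∎

For small $s>0$ and $0\le r\le s$ put $\mu_r=\nu_{1,s-r}$ and $G_r=G_{\mu_r}$. By (4), $\mu_r$ is the free convolution of $\mu_0$ with the semicircle of variance $r$, and $\mu_s=\mu$. Let $\mathcal H$ be the space of functions analytic off $\operatorname{supp}\mu_0$, real on the real axis and zero at infinity, with locally uniform convergence. The field of a spectrum close to $\mu_0$ is eventually defined on each compact subset of this domain, which is all that convergence in $\mathcal H$ requires.

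**Lemma 2.** *For sufficiently small $s$ there are invariant $N\times N$ random matrices $Y'$ such that $Y'+H_s$, with independent summands, is within $o(1)$ of $P_N$ in total variation. The spectrum of $Y'$ is close to $\mu_0$ with probability tending to one, and its field is tight in $\mathcal H$.*

*Proof of Lemma 2:* Near the unit circle, $Z_{1,s-r}$ is a small perturbation of $v+1/v$. Each $x$ in a fixed complex neighborhood of $[-2,2]$ therefore has two preimages $v_1,v_2$ there. The symmetric function $V_r'(x)=g(v_1)+g(v_2)$ is analytic. Likewise $(g(v_1)-g(v_2))^2$ is a small analytic perturbation of $h^2(x^2-4)$. Hence $\mu_r$ is supported on one interval, with a positive density and square-root edges, uniformly in $r$. On that interval $2\operatorname{Re}G_r=V_r'$.

Write $Df(x,y)=(f(x)-f(y))/(x-y)$. The last relation and the free heat flow give
$$\iint Df\,d\mu_r\,d\mu_r=\int V_r'f\,d\mu_r,\qquad \partial_r\!\int f\,d\mu_r=\frac12\int V_r'f'\,d\mu_r.\tag{7}$$
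Both branches $g(v_i)$ solve $\partial_rG+G\partial_xG=0$. By (7) their product is $\int DV_r'(x,y)\,d\mu_r(y)$. Thus, up to a constant,
$$\partial_rV_r=\int DV_r'(\cdot,y)\,d\mu_r(y)-\tfrac12(V_r')^2.\tag{8}$$

Put $\mathcal Af=V_r'f'-\int Df'(\cdot,y)\,d\mu_r(y)$, and solve
$$\partial_rQ=DV_r'-\mathcal A_xQ-\mathcal A_yQ-\int\partial_pQ(p,x)\,\partial_pQ(p,y)\,d\mu_r(p)\tag{9}$$
backward from $Q|_{r=s}=0$. We work with bounded analytic functions on products of complex neighborhoods of $[-2,2]$. Shrinking the neighborhood by $\delta$ makes the right side Lipschitz on bounded sets, with constant $C/\delta$. The abstract Cauchy–Kovalevskaya theorem [23] then gives a real symmetric solution $Q=O(s)$ on a fixed neighborhood, for small $s$.

With $\xi$ taken relative to $\mu_r$, define
$$\Phi_r=N\int V_r\,d\xi+\frac12\iint Q\,d\xi\,d\xi,\qquad \psi(x)=\int\partial_xQ(x,y)\,d\xi(y).$$
The generator of $H_r$ is $\Delta/2N$. On invariant functions, $\Delta=\sum_i\partial_i^2+\sum_{i\ne j}(\partial_i-\partial_j)/(\lambda_i-\lambda_j)$. Writing $L=N\mu_r+\xi$, we find
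$$\begin{aligned}
|\nabla\Phi|^2&=\int(NV_r'+\psi)^2\,dL,\\
\Delta\Phi&=\iint D(NV_r'+\psi)\,dL\,dL+\int Q_{xy}(x,x)\,dL,\\
\partial_r\Phi&=N\!\int\partial_rV_r\,d\xi+\frac12\iint\partial_rQ\,d\xi\,d\xi-\frac N2\int V_r'\psi\,d\mu_r+\text{const}.
\end{aligned}$$
Now $(\partial_r-\Delta/2N)e^{-\Phi}=-\mathcal Re^{-\Phi}$, where $\mathcal R=\partial_r\Phi+(|\nabla\Phi|^2-\Delta\Phi)/2N$. The nonconstant terms of order $N$ cancel by (7) and (8). Those of order one cancel by (9). What remains is
$$\mathcal R=\text{const}+\frac1{2N}\Big[\int\psi^2d\xi-\iint D\psi\,d\xi\,d\xi-\int Q_{xy}(x,x)\,d\xi\Big].\tag{10}$$

To control this remainder, let $T_r$ solve $\partial_rT_r=\frac12V_r'(T_r)$ with $T_s$ the identity. By (7) it carries $\mu$ to $\mu_r$. The equilibrium conditions for these two measures show that
$$V_r\circ T_r-V-2\int\log DT_r(\cdot,y)\,d\mu(y)$$
is constant on $[-2,2]$. By analyticity it is constant on a slightly larger interval $J$. Substitute $\lambda_j=T_r(y_j)$, and now let $\xi=\sum\delta_{y_j}-N\mu$. The Jacobian and the ratio of squared Vandermonde determinants together equal $\exp\sum_{i,j}\log DT_r(y_i,y_j)$. So on $J^N$ the ensemble $e^{-\Phi_r}$ becomes a constant multiple of $P_N$ times
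$$\exp\iint\tilde Q\,d\xi\,d\xi,\qquad \tilde Q=\log DT_r-\tfrac12Q(T_r,T_r)=O(s).\tag{11}$$

Let $f_n$ be the Chebyshev polynomials of $J$, so that $\|f_n\|_{C^6}\le Cn^{12}$. Put $\|\xi\|^2=\sum_nn^{-26}(\int f_n\,d\xi)^2$. By analyticity, the exponent in (11) is at most $Cs\|\xi\|^2$ in modulus, and the bracket in (10) is at most $C(1+\|\xi\|)^3$. If $\|\xi\|\ge R$, then $n^{-12}|\int f_n\,d\xi|\ge cn^{1/4}R$ for some $n$. Thus (A) gives
$$P_N\big(\|\xi\|\ge R,\ \text{all }y_j\in J\big)\le Ce^{-cR^2},\qquad R\le N^{1/4}.\tag{12}$$

Multiply (11) by a smooth cutoff $\chi_1(N^{-1/5}\|\xi\|^2)\prod_j\chi_2(y_j)$. Here $\chi_1$ equals one on $[0,1]$ and vanishes beyond $2$, while $\chi_2$ equals one near $[-2,2]$ and is supported inside $J$. Let $q_r$ be the resulting normalized matrix density in the variables $\lambda$.

For small $s$, (12) shows that the cut-off weight (11) has mean bounded below and is bounded in $L^2(P_N)$. Together with (A), it also shows that the region where the cutoff varies has weighted mass at most $e^{-cN^{1/5}}$. All derivatives involved are polynomially bounded in $N$. Therefore (10) yields
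$$\|(\partial_r-\Delta/2N)q_r-c_rq_r\|_{L^1}\le CN^{-7/10}$$
for some constants $c_r$. Integrating over all matrices shows that $c_r=O(N^{-7/10})$. Since the heat flow contracts $L^1$, it carries $q_0$ to within $o(1)$ of $q_s$, which is within $o(1)$ of $P_N$.

Take $Y'$ with law $q_0$. The remaining assertions follow from (A), the map $T_0$ and the $L^2$ bound. ∎

The next lemma shows that after $H_s$ is added, only the limiting field is remembered.

**Lemma 3.** *Let $\lambda,\tilde\lambda$ be deterministic simple spectra close to $\mu_0$, whose fields have the same limit in $\mathcal H$. Then the spectra of $\operatorname{diag}\lambda+H_s$ and $\operatorname{diag}\tilde\lambda+H_s$ are within $o(1)$ in total variation. At nonreal points $x$, the field of either converges in law to the initial limit at $w=x-sG_\mu(x)$, plus a centered Gaussian field with covariance $\Gamma(w,x)$.*

*Proof of Lemma 3:* Run both spectra by Dyson's equation [22],
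$$d\lambda_i=\frac{dB_i}{\sqrt N}+\frac1N\sum_{j\ne i}\frac{dr}{\lambda_i-\lambda_j},$$
with the same $B_i$. The difference $u=\lambda-\tilde\lambda$ satisfies
$$\dot u_i=\frac1N\sum_{j\ne i}\frac{u_j-u_i}{(\lambda_i-\lambda_j)(\tilde\lambda_i-\tilde\lambda_j)}.\tag{13}$$
The coefficients are positive, so $\|u\|_\infty\le2N^{-c}$ at all times.

Take $r\in[s/2,s]$ and $\operatorname{Im}x\ge\eta$, and put $w=x-rG_r(x)$. On the line $x_p=w+pG_0(w)$, $0\le p\le r$, we have $G_p(x_p)=G_0(w)$ and $\operatorname{Im}x_p\ge\eta$. Taking imaginary parts gives $\int|w-y|^{-2}d\mu_0(y)\le2/s$. This integral diverges on the support, including at the edges. Hence $w$ stays a fixed distance from the support.

At such $w$ the initial empirical Cauchy transform is $G_0(w)+O(1/N)$. By (B), the empirical transform $\hat G_p$ at time $p$ then satisfies $|\hat G_p(x_p)-G_p(x_p)|\le2N^{-4/5}$. For the field $\ell_r$ relative to $\mu_r$, Itô's formula gives
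$$\ell_r(x)=\ell_0(w)-\frac1{\sqrt N}\sum_i\int_0^r\frac{dB_i}{x_p-\lambda_i}-\frac N2\int_0^r(\hat G_p-G_p)^2(x_p)\,dp.\tag{14}$$
The last term is $O(N^{-3/5})$. At $r=s$, the covariation of the martingales at two points tends to
$$-\int_0^s\frac{G_0(w_1)-G_0(w_2)}{x_{1,p}-x_{2,p}}\,dp=\log\frac{w_1-w_2}{x_1-x_2}.$$
The martingale central limit theorem proves the second assertion.

Subtract the two versions of (14). The difference of the martingales has quadratic variation at most $CN^{-2c}\eta^{-4}$. The difference $\ell_0-\tilde\ell_0$ tends to zero in $\mathcal H$, so its imaginary part at $w$ is $o(1)\operatorname{Im}w$. Apply the exponential martingale inequality on a polynomial net. With probability tending to one, and for some $\delta_N\to0$,
$$|\operatorname{Im}(\ell_r-\tilde\ell_r)(x)|\le\delta_N\operatorname{Im}w\tag{15}$$
for all $r\in[s/2,s]$, $\operatorname{Im}x=\eta$ and $|\operatorname{Re}x|\le3$.

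Let $u_i$ be maximal at time $r$, and set
$$x=\lambda_i+\mathrm i\eta,\qquad k_j=\int_0^1\frac{\eta\,d\theta}{|x-\tilde\lambda_j-\theta u_j|^2},\qquad \bar k=\frac1N\sum_jk_j.$$
Then $\sum_jk_ju_j=\operatorname{Im}(\ell_r-\tilde\ell_r)(x)$ and $\bar k=|\operatorname{Im}G_r(x)|+o(\eta)$. Moving each point of a measure by at most $N^{-c}$ moves the support of its free convolution by at most $N^{-c}$. So (B) places $\lambda_i$ within $o(\eta)$ of $\operatorname{supp}\mu_r$. Consequently $\bar k\ge c\sqrt\eta$ and $\operatorname{Im}w\le C\bar k$.

Since $\|u\|_\infty=o(\eta)$, the $j$th coefficient in (13) is at least $k_j/(2N\eta)$. By (15),
$$\dot u_i\le\frac1{2N\eta}\sum_jk_j(u_j-u_i)\le\frac{\bar k}{2\eta}\Big(\frac{C\delta_N}N-u_i\Big).$$
The rate $\bar k/2\eta$ is at least $c(\log N)^2$. Applying the same argument to $-u$ gives $\|u\|_\infty=o(1/N)$ at time $3s/4$.

For the remaining time, compare the Gaussian matrices $\operatorname{diag}\lambda(3s/4)+H_{s/4}$ and $\operatorname{diag}\tilde\lambda(3s/4)+H_{s/4}$. Their relative entropy is $2N\sum u_j^2/s=o(1)$. Pinsker's inequality and the Markov property give the first assertion. ∎

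*Proof of Eq. (3), first line:* Since $d_N(M)$ is nondecreasing in $M$, we may take $M=\lceil tN\rceil$ with $t$ in the dense set of Lemma 1. It suffices to prove convergence along a further subsequence of any subsequence. Fix a small $s$, put $\nu=\nu_{t,s}$, and use the coordinates
$$x=Z_{1,0}(v),\qquad w=Z_{1,s}(v),\qquad z=Z_{t,s}(v).$$
Then $\nu$ is a root of order $t$ of $\mu_0$, with $z=\omega(w)$. The construction rests on the identity
$$\Gamma(v,x)=\Gamma(v,z)+\Gamma(z,w)+\Gamma(w,x).\tag{16}$$
The left side is the covariance of (1). The last two terms are created by taking a corner and by adding $H_s$. The first must be supplied by the spectrum of the large matrix.

By Lemmas 2 and 3 and (A), any limit of the field of $Y'$, plus an independent Gaussian field with covariance $\Gamma(w,x)$, is centered Gaussian with covariance $\Gamma(v,x)$. Dividing characteristic functions shows that the field of $Y'$ converges to the centered Gaussian field with covariance $\Gamma(v,w)$.

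We next check that $\Gamma(v,z)$ is a covariance. Near infinity write it as $\sum_{m,n\ge1}c_{mn}z_1^{-m}z_2^{-n}$, with $c_{mn}$ real and symmetric. By Lemma 1, $v(z)$ maps $\mathbb H$ conformally onto a subdomain of $\mathbb H$. The Dirichlet Green function of $\mathbb H$ dominates that of a subdomain as a quadratic form. Their difference, in the coordinate $z$, is
$$\log\Big|\frac{v_1-\bar v_2}{v_1-v_2}\Big|-\log\Big|\frac{z_1-\bar z_2}{z_1-z_2}\Big|=2\sum_{m,n}c_{mn}\operatorname{Im}z_1^{-m}\operatorname{Im}z_2^{-n}.$$
Testing against sine polynomials on a large semicircle shows that $(c_{mn})$ is positive semidefinite. This property survives re-expansion in a real disc coordinate for the complement of $\operatorname{supp}\mu_0$, where the kernel is analytic. Hence there is a centered Gaussian element $\ell_{\rm top}$ of $\mathcal H$ with covariance $\Gamma(v,z)$.

It remains to realize $\ell_{\rm top}$. The density of $\nu$ is piecewise analytic, so it is continuous and positive on some interval $I$. For a real smooth $\varphi$ supported inside $I$, take
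$$a_j=a_j^0+\varphi(a_j^0)/M,$$
where $a_j^0\in\operatorname{supp}\nu$ is the $j/M$ quantile. Let $Y$ and $\hat\mu$ be as in (C).

Let $\Omega$ be the image under $\omega$ of the complement of $\operatorname{supp}\mu_0$ in the sphere. Its closure meets the real axis in two rays. They are the images under $Z_{t,s}$ of the real rays running outward from the critical points of $Z_{1,s}$ near $\pm1$. For real $|v|\ge1$ we have $g'(v)<0$, and so $Z_{t,0}'(v)>0$. For small $s$ it follows that $v(z)$ is real and analytic near both closed rays. Thus $\overline\Omega$ avoids $\operatorname{supp}\nu$.

Near $\overline\Omega$ we therefore have
$$\hat G(z):=\frac1N\sum_j\frac1{z-a_j}=tG_\nu(z)+O(1/N).$$
The inverse subordination function of $\hat\mu$ is $\hat W(z)=z-(M/N-1)/\hat G(z)$, and $G_{\hat\mu}(\hat W(z))=\hat G(z)$. This has three consequences.

First, $|G_{\hat\mu}(w)-G_0(w)|\le C/(N|\operatorname{Im}w|^2)$ for bounded $w$.

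Second, let $b$ be the right edge of $\mu_0$. The limit of $\hat W'$ has a simple zero at $\omega(b)$ and is positive beyond it. So $\hat W'>0$ on $[\omega(b)+N^{-1/2},\infty)$, and $\hat\mu$ has no mass beyond $b+O(1/N)$. The left edge is treated in the same way. Applying (C) to smooth cutoffs at a small polynomial scale now shows that the spectrum of $Y$ is close to $\mu_0$ with probability tending to one.

Third, the functions $N\int\log(w-y)\,d(\hat\mu-\mu_0)(y)$ are locally bounded off $\operatorname{supp}\mu_0$. Pass to a subsequence along which they converge, for $\varphi=0$, to some $m\in\mathcal H$. Linearizing (2) gives $\delta G_{\hat\mu}(w)=\omega'(w)\,\delta\hat G(\omega(w))$. So for general $\varphi$ their limit is
$$m_\varphi(w)=m(w)-\int\frac{\varphi(y)\,d\nu(y)}{\omega(w)-y}.$$
By (C), the field of $Y$ is tight. It converges to $m_\varphi$ plus a centered Gaussian field with covariance $\Gamma(z,w)$, whatever $\varphi$ is.

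The functions $m_\varphi$ are dense in $\mathcal H$. Indeed, the integrals approximate all real combinations of $(\omega-y_0)^{-n}$, $n\ge1$, for a fixed interior point $y_0$ of $I$. These are dense by Runge's theorem on the simply connected domain $\Omega$. We can therefore choose a random $\varphi$, with finitely many values, so that the law of $m_\varphi$ approximates that of $\ell_{\rm top}$.

Let this approximation improve slowly enough with $N$. We obtain invariant $M\times M$ matrices $A$ whose corners $Y$ have limiting Gaussian field with covariance $\Gamma(v,z)+\Gamma(z,w)=\Gamma(v,w)$, the same as for $Y'$.

By the Skorokhod representation and Lemma 3, the spectra of $Y+H_s$ and $Y'+H_s$ are within $o(1)$ in total variation. The same holds for the matrices, since both are invariant. By Lemma 2, $Y+H_s$ is within $o(1)$ of $P_N$. Finally, $Y+H_s$ is the corner of $A$ plus an independent $M\times M$ Gaussian unitary matrix with entry variance $s/N$. ∎

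*Proof of Eq. (3), second line:* We may take $M=\lfloor tN\rfloor$ with $t>t_*$. Under $P_N$, with probability tending to one, $\|X\|\le3$ and the empirical measure is within $o(1)$ of $\mu$. Suppose $d_N(M)\le1-\delta$ along a subsequence. Then there are deterministic spectra $a$ for which the corner $Y$ of $A=U\operatorname{diag}(a)U^*$ has these properties with probability at least $\delta/2$.

The matrix $A$ is a sum of a bounded number of blocks, each contained in an $N\times N$ principal submatrix. Hence $\mathbb E\|Y\|\ge c\|A\|$. Concentration on the unitary group [22] gives $\|Y\|\ge c\|A\|/2$ with probability tending to one, so the spectra $a$ are bounded. By (C), any limit of their empirical measures is a root of $\mu$ of order $t$. This contradicts $t>t_*$. ∎

*Proof of Theorem 2:* Keep the weight $W=e^{-NV}$ fixed, and let $P^{(n)}\propto\det W(X)$ on $n\times n$ matrices. We first show that if $P^{(n)}$ extends by $k$ rows and $n\ge3$, then so does $P^{(n-1)}$.

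Condition the extension on $X_{nn}>L$ and delete row and column $n$. The result is an invariant matrix of size $n-1+k$. Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $X$. If $\lambda_1>L\ge\lambda_2$, then
$$\mathbb P(X_{nn}>L\mid\lambda)=\frac{(\lambda_1-L)^{n-1}}{\prod_{j>1}(\lambda_1-\lambda_j)}.$$
Up to powers of $L$, the event $X_{nn}>L$ has probability at least $W(L)$, while $\lambda_2>L$ has probability at most $W(L)^2$. So as $L\to\infty$, conditionally, $\lambda_1-L\to0$ and $(\lambda_2,\dots,\lambda_n)$ converges to the spectrum of $P^{(n-1)}$.

By interlacing, the eigenvalues of the $(n-1)\times(n-1)$ corner exceed $\lambda_2,\dots,\lambda_n$ by nonnegative amounts. These sum to $\lambda_1-X_{nn}$, which tends to zero. Thus the corner converges to $P^{(n-1)}$. Its extensions are tight, since each entry is distributed like an entry of the corner. Any limit is the required extension. We may therefore assume $n=2$.

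Let $\Lambda(p)=\int e^{px}W(x)\,dx$. Integration over $U(2)$ gives
$$\mathbb E\,e^{pX_{11}+qX_{22}}=C\,\Lambda(p)\Lambda(q)\,\frac{(\Lambda'/\Lambda)(p)-(\Lambda'/\Lambda)(q)}{p-q}.\tag{17}$$
The diagonal entries of an extension of size $M$ are exchangeable. Hence $\mathbb Ef(X_{11})f(X_{22})\ge-\mathbb Ef(X_{11})^2/(M-1)$ for real $f$. If $M$ can be arbitrarily large, (17) is a positive semidefinite kernel on all of $\mathbb R$. By Löwner's theorem [24], $\Lambda'/\Lambda$ is then affine. So $W$ is Gaussian.

For (6), fix distinct eigenvalues $a_1<\dots<a_M$ of $A$, with $M=k+2$. The ordered eigenvalues of the $2\times2$ corner have density [10]
$$c_M(\lambda_2-\lambda_1)\frac{\det[S_i(\lambda_j)]}{a_M-a_1}.$$
Here $S_1,S_2$ are the B-splines of integral one with knots $a_1,\dots,a_{M-1}$ and $a_2,\dots,a_M$. For either spline, $\int S(y)(z-y)^{-k-1}dy$ is the product of $(z-a_j)^{-1}$ over its knots. Consequently
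$$\mathbb E\,\frac{\det[(z_i-\lambda_j)^{-k-1}]}{\lambda_2-\lambda_1}=\frac{c_M(z_1-z_2)}{\det(z_1-A)\det(z_2-A)}.\tag{18}$$
By continuity this also holds for repeated $a_j$.

Average (18) over an extension of $P^{(2)}$, with $z_1=z\in\mathbb H$ and $z_2=\bar z$. The right side is nonzero. The left side is a multiple of $\operatorname{Im}[F_0(z)\overline{F_1(z)}]$, where $F_j(z)=\int y^jW(y)(z-y)^{-k-1}dy$. So $F_0$ has no zero in $\mathbb H$.

If $W$ is even and $k=2n$, then $\mathrm iF_0(\mathrm iy)$ is real. It has the sign $(-1)^n$ for large $y$, and it tends to $\pi W^{(2n)}(0)/(2n)!$ as $y\downarrow0$. An extension by $k$ rows gives extensions by fewer rows, so
$$(-1)^nW^{(2n)}(0)\ge0\qquad\text{for all }2n\le k.$$
For (5), this quantity is a positive multiple of the Hermite polynomial $He_n(\zeta)$ at $\zeta=(1-3\kappa)\sqrt{N/2\kappa}$. If $\zeta\le0$, the condition fails for $n=1$ or $n=2$, so $k\le3$. If $\zeta>0$, interlacing of Hermite zeros forces $\zeta$ to be at least the largest zero of $He_{\lfloor k/2\rfloor}$. That zero is asymptotic to $\sqrt{2k}$, which gives (6). ∎

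Our first example is the computation of (5). Here $g=v^{-1}+\kappa v^{-3}$ and $h=1-\kappa+\kappa x^2$, so $V$ is regular one-cut. On the imaginary axis,
$$Z_{t,0}(\mathrm iy)=\mathrm if(y),\qquad f(y)=y-\frac1y+\frac{(t-1)y^3}{y^2-\kappa}.$$
For $t>1$ the function $Z_{t,0}$ has six critical points. Two are real. One conjugate pair comes from a negative maximum of $f$ on $(0,\sqrt\kappa)$. The other comes from a minimum of $f$ on $(\sqrt\kappa,\infty)$, which is negative exactly when
$$t-1<\max_{y>\sqrt\kappa}\frac{(1-y^2)(y^2-\kappa)}{y^4}=\frac{(1-\kappa)^2}{4\kappa}.$$
In that case no critical point in $\mathbb H$ has its value in $\mathbb H$, and the inverse continues throughout $\mathbb H$. If the minimum is positive, the inverse meets a branch point on its way down the imaginary axis. Lemma 1 now gives (5).

For the pure quartic, $\kappa=1/3$. Up to an error $o(1)$ this ensemble can be enlarged by any fraction of its size below one third, although it cannot be enlarged exactly by four rows.

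The second example is the ensemble $\exp[-\frac14(\operatorname{tr}X^2)^2]$ set aside in [2]. It is not of the form (1), and it shows that positivity in (16) is a real constraint. Its density is the semicircle, which has roots of every order, and $\operatorname{tr}X^2-N$ is asymptotically normal with variance $1$.

Suppose it is within $o(1)$ of a corner, with $M/N\to t$. As in the proof of the second line of (3), the large spectrum is then bounded and asymptotically semicircular with probability tending to one. By (C), with $\omega=tv+1/v$, the conditional variance of $\operatorname{tr}X^2$ tends to $2(1-t^{-2})$. Comparing characteristic functions gives $t\le\sqrt2$.

Conversely, let the density of $A$ depend only on $\operatorname{tr}A^2$. Then that of its corner depends only on $\operatorname{tr}X^2=B\operatorname{tr}A^2$, where $B$ is an independent beta variable with parameters $N^2/2$ and $(M^2-N^2)/2$. After centering, $N\log B$ tends in total variation to a normal law with variance $2(1-t^{-2})$. For $t<\sqrt2$, take $N\log\operatorname{tr}A^2$ normal with the complementary variance and the appropriate mean. This reproduces the ensemble up to $o(1)$. Its limiting extension ratio is therefore $\sqrt2$, and it is set by fluctuations.

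To summarize, a regular one-cut polynomial model is asymptotically a corner of an invariant ensemble of size $tN$ for all $t<t_*$, and is asymptotically singular to every such corner for $t>t_*$. The threshold depends only on the level density and can be read off from a rational function. Exact extension to all sizes singles out the Gaussian among polynomial models with $N\ge2$. We have not treated $t=t_*$ or multi-cut densities, and (6) is only an upper bound. Whether its constant is attained remains open.
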